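# Lagged Noise: A Short Convergence Proof for RobGrad

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic multi-objective optimization (SMOO), the weights that combine the gradients often depend on the same sample as the gradients. This dependence is the main obstacle in analysing the RobGrad algorithm. In this paper, we give a three-step proof of RobGrad's non-convex convergence theorem. We apply smoothness at a virtual point whose noise carries the previous weights, and return to the true iterate by Lipschitz continuity. Under the original hypotheses and parameter schedule, the argument improves the claimed rate $O(K^{-1/6})$ to $O(K^{-1/2})$. It gives the printed constants for two objectives. It also gives them for any number $p$ of objectives when the bounds on function values are Euclidean, which is how the original proof uses them. With coordinatewise bounds the printed inequality is false for large $p$, and we prove it with a correction of optimal order. The same virtual point repairs the companion convex theorem.

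## 1 Introduction

An SMOO algorithm must reduce several expected losses using only samples. RobGrad was introduced in Anonymous (2026), which we call the *source paper*. It chooses weights by a proximal step on the simplex and then moves along the weighted stochastic gradient. One sample serves both updates, so the direction is biased.

The source paper states two guarantees, one *convex* (its Theorem 1) and one *non-convex* (its Theorem 2). We take the second as the main theorem. It has the longer proof, and the first is either trivial or false, depending on how it is read (Section 3.2).

The non-convex proof applies smoothness at the true iterate. It must then control two expressions that are quadratic in the sample-dependent weights, and it uses three lemmas to do so. This raises a question:

*Can the guarantee be proved without estimating either of these expressions?*

We show that it can. Our contributions are the following.

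- We prove the non-convex theorem in three short steps (Appendix A.2), using only the elementary facts in Section 4.1. No lemma of the source paper is used.
- A few more lines improve the rate from $O(K^{-1/6})$ to $O(K^{-1/2})$, with the same algorithm, hypotheses and schedule.
- We identify what cannot be proved as printed. With coordinatewise bounds, the first two terms of the non-convex inequality need a factor of order $\sqrt p$ in general. The convex theorem needs a different noise term and schedule. We give counterexamples and prove both corrected statements.

## 2 Related Works

We first review analyses of sample-dependent weights. Zhou et al. (2022) showed that correlation between weights and gradients can prevent convergence, and restored convergence by averaging the weights. Their work and the source paper are the closest to ours. We keep their general plan of charging the bias to the variation of the weights. Centering the noise at a neighbouring weight also appears in Lemma 6 of the source paper. Fernando et al. (2023) reduced the bias by tracking gradients, while Xiao et al. (2023) and Chen et al. (2024) used independent samples. Chen (2026) gave a short analysis of stochastic multi-gradient descent. However, it rests on the common-descent property of minimum-norm weights, which RobGrad's weights need not have.

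Our tools come from single-objective and min-max optimization. The descent argument is that of Ghadimi & Lan (2013), and the summation for decreasing stepsizes is as in Zinkevich (2003). Virtual iterates were used by Mania et al. (2017). Ward et al. (2019) and Li & Orabona (2019) replaced an adaptive stepsize by one determined by the past. Our convex argument follows the saddle-point analysis of Nemirovski et al. (2009); see Liu et al. (2026) for its use with several objectives. What we add is the choice of virtual point: only the weights on the noise are lagged, and the remainder stays outside the quadratic expansion.

## 3 Preliminaries

This section fixes the setting and shows on an example why the dependence matters.

### 3.1 Stochastic Multi-objective Optimization

Let $f=(f^1,\dots,f^p)^T:\mathbb R^n\to\mathbb R^p$, where $p\ge2$ and $f(x)=\mathbb E_\xi f(x,\xi)$. The rows of $\nabla f$ are the gradients of the objectives. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The probability simplex $\Lambda\subset\mathbb R^p$ has Euclidean diameter $\sqrt2$ and $\ell_1$-diameter $2$.

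RobGrad is motivated by the problem

$$\min_x\max_{\lambda\in\Lambda}\ \lambda^Tf(x)-\frac\alpha2\|\nabla f(x)^T\lambda\|^2.\tag{1}$$

It starts from $x_1$ and an initial weight, which we call $\lambda_0$. In round $k$ it draws a fresh sample $\xi_k$, evaluates $\hat f_k=f(x_k,\xi_k)$ and $\hat J_k=\nabla f(x_k,\xi_k)$, and sets

$$\lambda_k\in\arg\min_{\lambda\in\Lambda}\ -\lambda^T\hat f_k+\frac{\alpha_k}2\|\hat J_k^T\lambda\|^2+\beta_k\|\lambda-\lambda_{k-1}\|^2,\tag{2}$$

$$g_k=\hat J_k^T\lambda_k,\qquad x_{k+1}=x_k-\eta_kg_k.$$

The parameters $\alpha_k,\beta_k\ge0$ and $\eta_k>0$ are deterministic. As in the source paper's proofs, $\eta_k$ is non-increasing and the sampled gradients are unbiased. Progress towards Pareto stationarity is measured by

$$S_K=\frac1K\sum_{k=1}^K\mathbb E\min_{\lambda\in\Lambda}\|\nabla f(x_k)^T\lambda\|^2 .$$

We use the two assumptions of the source paper. The expectations in them are conditional on the past.

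**Assumption 1.** *For all $i$ and $k$, $\mathbb E_{\xi_k}|f^i(x_k,\xi_k)-f^i(x_k)|^2\le\sigma_1^2$.*

**Assumption 2.** *Each $\nabla f^i$ is $L$-Lipschitz and has norm at most $G$. For all $i$ and $k$, $\mathbb E_{\xi_k}\|\nabla f^i(x_k,\xi_k)-\nabla f^i(x_k)\|^2\le\sigma_2^2$.*

Given a bound $F$ on the $|f^i|$, put $C_1=\sigma_1+F$ and $C_2=\sigma_2^2+G^2$.

### 3.2 A Pedagogical Example

The convex theorem of the source paper concerns the gap

$$\Gamma_K=\frac1K\sum_{k=1}^K\mathbb E\,\lambda^{*T}\big(f(x_k)-f(x^*)\big),$$

where $x^*$ solves (1) and $\lambda^*$ is the worst weight at $x^*$. It claims that $\Gamma_K=O(K^{-1/2})$ when $\eta_k$ has order $k^{-1/2}$ and $\alpha_k,\beta_k=O(k^{-1/2})$. If its hypothesis $|f^i|\le F$ holds on all of $\mathbb R^n$, the convex objectives are constant and $\Gamma_K=0$. If the hypothesis holds only on a ball containing the iterates, the claim fails, as follows.

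Let $H(z)=z^2/2$ for $|z|\le2$, and $H(z)=2|z|-2$ otherwise. Let $\xi$ equal $3$ with probability $2/3$ and $-6$ with probability $1/3$. Take

$$f^1(x,\xi)=H(x-1)+\xi,\qquad f^2(x,\xi)=H(x+1).$$

The pair $x^*=0$, $\lambda^*=(\frac12,\frac12)^T$ is a saddle point of (1) for $0\le\alpha<1$. Run RobGrad with $x_1=1/3$, $\eta_k=1/\sqrt k$, $\alpha_k=0$ and $\beta_k=1/(4\sqrt k)$.

If $|x_k|\le1$, then $\lambda_k^1$ is the projection of $\lambda_{k-1}^1+\sqrt k(\xi_k-2x_k)$ onto $[0,1]$. It therefore equals $1$ when $\xi_k>0$ and $0$ otherwise, which gives

$$x_{k+1}=(1-\eta_k)x_k+\eta_k\operatorname{sign}\xi_k.$$

By induction, $|x_k|\le1$ and $\mathbb Ex_k=1/3$. Hence $\Gamma_K=\frac1K\sum_k\mathbb Ex_k^2/2\ge1/18$ for every $K$. A valid bound must account for how far the weights move in response to the noise.

## 4 Lagging the Noise

We first construct the virtual point and then state the convergence results.

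### 4.1 Development of the Virtual Point

Write

$$J_k=\nabla f(x_k),\quad N_k=\hat J_k-J_k,\quad \Delta_k=\lambda_k-\lambda_{k-1},\quad d_k=J_k^T\lambda_k,\quad \varepsilon_k=N_k^T\lambda_{k-1}.$$

Since $g_k=d_k+\varepsilon_k+N_k^T\Delta_k$, the update splits as

$$\boxed{\,y_k=x_k-\eta_k(d_k+\varepsilon_k),\qquad x_{k+1}=y_k-\eta_kN_k^T\Delta_k.\,}\tag{3}$$

The step to $y_k$ consists of a vector with $\|d_k\|\le G$ and a noise $\varepsilon_k$ with conditional mean zero. The remaining step is small whenever the weights move little. We need three routine facts.

*Moments.* If $\mu\in\Lambda$ is determined before $\xi_k$ is drawn, Jensen's inequality and unbiasedness give

$$\mathbb E\|N_k^T\mu\|^2\le\sigma_2^2,\qquad \mathbb E\|\hat J_k^T\mu\|^2\le C_2.\tag{4}$$

In particular, $\frac12\mathbb E\|d_k+\varepsilon_k\|^2\le C_2$. Summing over the objectives gives $\|J_k\|^2\le pG^2$, $\mathbb E\|N_k\|^2\le p\sigma_2^2$ and $\mathbb E\|\hat f_k\|\le\sqrt p\,C_1$.

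*Optimality.* The first-order condition for (2) states that, for every $\nu\in\Lambda$,

$$(\nu-\lambda_k)^T\hat f_k\le\alpha_k\langle g_k,\hat J_k^T\nu-g_k\rangle+2\beta_k\langle\Delta_k,\nu-\lambda_k\rangle.\tag{5}$$

By completing the square, the first inner product is at most $\frac14\|\hat J_k^T\nu\|^2$.

*Summation by parts.* If $0\le a_k\le A$ and $0=w_0\le w_1\le\dots\le w_K$, then

$$\sum_{k=1}^Kw_k(a_k-a_{k+1})\le\sum_{k=1}^K(w_k-w_{k-1})a_k\le Aw_K.\tag{6}$$

### 4.2 Convergence Analysis

The theorems are numbered as in the source paper and are proved in Appendix A. Their proofs are independent of each other.

**Theorem 1** (Convex). *Let Assumptions 1 and 2 hold, and let the objectives be convex. Suppose that $|f^i(x_k)|\le F$ and $\|x_k-x^*\|\le D$ for all $i$ and $k$, and that $\lambda^*\in\Lambda$ maximizes $\lambda^Tf(x^*)$. Put $s_k=(\mathbb E\|\Delta_k\|^2)^{1/2}$. Then*

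$$\Gamma_K\le\frac{D^2}{2K\eta_K}+\frac{B_K}K+\frac{C_2}K\sum_{k=1}^K(\eta_k+\alpha_k)+\frac{\sqrt p\,(\sigma_1+D\sigma_2)}K\sum_{k=1}^Ks_k,$$

*where $B_K=\sum_{k=1}^K\beta_k$. If $\beta_k$ is non-decreasing, one may take $B_K=2\beta_K$ instead. If moreover $\eta_k=\Theta(k^{-1/2})$, $\alpha_k=O(k^{-1/2})$ and $\beta_k=\Theta(k^{1/2})$, then $\Gamma_K=O(K^{-1/2})$.*

Without noise, this implies the source paper's convex bound. With noise, the last term replaces its concentration term, and the claimed rate is recovered with growing $\beta_k$.

For the main theorem, let $\beta_k>0$ and put

$$b_k=\frac{\sqrt{2C_1}+\sqrt{\alpha_kC_2}}{\sqrt{\beta_k}}.$$

The six-term inequality in Theorem 2 of the source paper is exactly the case $\kappa=1$ of

$$S_K\le\frac{F}{K\eta_K}\sum_{k=2}^K\kappa b_k+\frac{LC_2}K\sum_{k=1}^K\eta_k+\frac{2pG\sigma_2}K\sum_{k=1}^Kb_k+\frac{2F}{K\eta_K}.\tag{7}$$

**Theorem 2** (Non-convex). *Let Assumptions 1 and 2 hold, with $|f^i|\le F$ for all $i$ and $\beta_k>0$ for all $k$.*

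*(a) Inequality (7) holds with $\kappa=\sqrt{p/2}$. In particular, it holds as printed when $p=2$.*

*(b) It holds with $\kappa=1$ for every $p$ if the bounds on values are Euclidean, that is, if $\|f\|\le F$ and $\mathbb E\|\hat f_k-f(x_k)\|^2\le\sigma_1^2$.*

The source paper states its bounds coordinatewise. However, its display (14) and its final summation use them in the sense of (b). Section 5.1 shows that the difference matters.

**Corollary 1** (Faster rate). *In case (a), $\kappa b_k$ may be replaced by $pb_k^2/2$ in the first sum of (7). Hence, for every $p$:*

*(i) The printed inequality holds whenever $b_k\le2/p$ for $2\le k\le K$.*

*(ii) For the source paper's schedule $\eta_k=\Theta(k^{-1/2})$, $\alpha_k=O(k^{-1/3})$, $\beta_k=\Theta(k^{4/3})$, the printed inequality holds for all large $K$, and $S_K=O(K^{-1/2})$.*

## 5 Sharpness and Comparison

Two questions remain.

**Q1:** Is the factor $\kappa$ in Theorem 2(a) necessary?

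**Q2:** Which parts of the original argument does the virtual point remove?

### 5.1 Synthetic Example

To answer **Q1**, we construct a run in which the weights oscillate forever and the iterates stay away from Pareto stationarity. The construction is in Appendix B.

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. For every even $p$, some noiseless instance satisfies the hypotheses of Theorem 2(a) and violates (7) for every $\kappa<c\sqrt p$.*

Thus the printed inequality cannot hold in general under coordinatewise bounds, and the factor in Theorem 2(a) has the optimal order.

### 5.2 Role of Components

To answer **Q2**, consider the two quantities that arise when smoothness is applied at $x_{k+1}$.

The first is $\mathbb E\|g_k\|^2$, which the source paper bounds by $2C_2$ in its Lemma 2. That bound is not valid for sample-dependent weights. If one uniformly random row carries noise $\pm\sqrt p\,\sigma_2$ and the weight selects that row, the noise has second moment $p\sigma_2^2$. Our proof never estimates $\mathbb E\|g_k\|^2$, because $N_k^T\Delta_k$ is never squared. This is why the term $LC_2\eta_k$ stays free of $p$.

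The second is $\mathbb E\langle J_k^T\lambda_k,N_k^T\lambda_k\rangle$. The source paper's Lemma 6 treats it by a three-term expansion and a Young inequality with a tuned parameter. At $y_k$, the current weight appears on only one side of the inner product, and Cauchy–Schwarz suffices.

What remains is a bound on the movement of the weights, which plays the role of the source paper's Lemma 5. It comes from one substitution in (5).

## 6 Conclusion

Lagging the weights on the noise reduces the analysis of RobGrad to an optimality condition, a descent inequality and a telescoping sum. The argument proves the non-convex guarantee, corrects its dependence on the number of objectives, and improves its rate. It also gives a valid convex guarantee.

# Supplementary Material

- **Appendix A** proves the convergence bounds. The main proof is in A.2.
- **Appendix B** proves the lower bound on $\kappa$.

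## A Proofs of the Convergence Bounds

### A.1 Proof of Theorem 1

*Proof.* Let $R_k=\frac12\mathbb E\|x_k-x^*\|^2$. Convexity of the squared norm and (3) give

$$\tfrac12\|x_{k+1}-x^*\|^2\le\tfrac12\|y_k-x^*\|^2+\eta_kD\|N_k\|\|\Delta_k\|.$$

Convexity of the objectives and the choice of $\lambda^*$ give $\langle d_k,x_k-x^*\rangle\ge\lambda_k^Tf(x_k)-\lambda^{*T}f(x^*)$. Also $\mathbb E\langle\varepsilon_k,x_k-x^*\rangle=0$. Expanding $\|y_k-x^*\|^2$ therefore yields

$$\mathbb E\lambda_k^Tf(x_k)-\lambda^{*T}f(x^*)\le\frac{R_k-R_{k+1}}{\eta_k}+C_2\eta_k+\sqrt p\,D\sigma_2s_k.\tag{8}$$

Next, $\lambda^*-\lambda_{k-1}$ is determined by the past, so

$$\mathbb E(\lambda^*-\lambda_k)^T(f(x_k)-\hat f_k)=\mathbb E\Delta_k^T(\hat f_k-f(x_k))\le\sqrt p\,\sigma_1s_k.$$

Put $T_k=2\langle\Delta_k,\lambda^*-\lambda_k\rangle$. Then (4) and (5), with $\nu=\lambda^*$, give

$$\mathbb E(\lambda^*-\lambda_k)^Tf(x_k)\le\tfrac14C_2\alpha_k+\beta_k\mathbb ET_k+\sqrt p\,\sigma_1s_k.\tag{9}$$

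We have $T_k\le\frac12\|\lambda^*-\lambda_{k-1}\|^2\le1$, so $\sum_k\beta_kT_k\le\sum_k\beta_k$. We also have $T_k\le\|\lambda^*-\lambda_{k-1}\|^2-\|\lambda^*-\lambda_k\|^2$. For non-decreasing $\beta_k$, (6) then gives $\sum_k\beta_kT_k\le2\beta_K$. The bound follows by adding (8) and (9), averaging over $k$, and applying (6) to $R_k\in[0,D^2/2]$.

Finally, (5) with $\nu=\lambda_{k-1}$ gives $2\beta_ks_k^2\le\sqrt p\,C_1s_k+\alpha_kC_2/4$, since $\mathbb E\|\hat f_k\|^2\le pC_1^2$. For the stated schedule, it follows that

$$s_k\le\frac{\sqrt p\,C_1}{2\beta_k}+\sqrt{\frac{\alpha_kC_2}{8\beta_k}}=O(k^{-1/2}),$$

and every term of the bound is $O(K^{-1/2})$. $\square$

### A.2 Proof of Theorem 2

*Proof.* Put $t_k=\|\Delta_k\|_1$ in case (a) and $t_k=\|\Delta_k\|$ in case (b). In both cases, $\|\Delta_k\|\le t_k$ and $\Delta_k^Tf(x_k)\le Ft_k$.

**Step 1: the weights satisfy $\mathbb Et_k^2\le\kappa^2b_k^2$.** Let $h_k=\hat J_k^T\lambda_{k-1}$, so that $\mathbb E\|h_k\|^2\le C_2$. Taking $\nu=\lambda_{k-1}$ in (5) gives

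$$2\beta_k\|\Delta_k\|^2\le\|\hat f_k\|\|\Delta_k\|+\tfrac14\alpha_k\|h_k\|^2.\tag{10}$$

In case (b), the claim follows from $\|\Delta_k\|\le\sqrt2$ and $\mathbb E\|\hat f_k\|\le C_1$. In case (a), multiply (10) by $t_k^2/\|\Delta_k\|^2$ when $\Delta_k\neq0$, and use $t_k\le\min\{2,\sqrt p\,\|\Delta_k\|\}$. This gives

$$2\beta_k\mathbb Et_k^2\le2\sqrt p\,\mathbb E\|\hat f_k\|+\tfrac p4\alpha_kC_2\le p(2C_1+\alpha_kC_2)\le p\beta_kb_k^2.$$

**Step 2: descent through the virtual point.** For each realization, the function $\lambda_k^Tf$ is $L$-smooth and $G$-Lipschitz, and its gradient at $x_k$ is $d_k$. Use smoothness from $x_k$ to $y_k$, and Lipschitz continuity from $y_k$ to $x_{k+1}$:

$$\lambda_k^Tf(x_{k+1})\le\lambda_k^Tf(x_k)-\eta_k\langle d_k,d_k+\varepsilon_k\rangle+\frac{L\eta_k^2}2\|d_k+\varepsilon_k\|^2+\eta_kG\|N_k\|t_k.$$

The vector $J_k^T\lambda_{k-1}$ is determined by the past, so $\mathbb E\langle d_k,\varepsilon_k\rangle=\mathbb E\langle J_k^T\Delta_k,\varepsilon_k\rangle$. By Cauchy–Schwarz and Step 1, both $|\mathbb E\langle d_k,\varepsilon_k\rangle|$ and $G\,\mathbb E[\|N_k\|t_k]$ are at most $\sqrt p\,G\sigma_2\kappa b_k\le pG\sigma_2b_k$. Hence

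$$\mathbb E\|d_k\|^2\le\frac{\mathbb E\lambda_k^Tf(x_k)-\mathbb E\lambda_k^Tf(x_{k+1})}{\eta_k}+LC_2\eta_k+2pG\sigma_2b_k.\tag{11}$$

**Step 3: summation.** Let $V_1=F+\mathbb E\lambda_1^Tf(x_1)$ and $V_{k+1}=F+\mathbb E\lambda_k^Tf(x_{k+1})$. These numbers lie in $[0,2F]$. The numerator in (11) equals $V_1-V_2$ for $k=1$, and is at most $V_k-V_{k+1}+F\,\mathbb Et_k$ for $k\ge2$. By (6) and $\eta_k\ge\eta_K$,

$$KS_K\le\sum_{k=1}^K\mathbb E\|d_k\|^2\le\frac{2F}{\eta_K}+\frac F{\eta_K}\sum_{k=2}^K\mathbb Et_k+\sum_{k=1}^K\big(LC_2\eta_k+2pG\sigma_2b_k\big).\tag{12}$$

Since $\mathbb Et_k\le\kappa b_k$ by Step 1, this proves (7). $\square$

### A.3 Proof of Corollary 1

*Proof.* In (5) with $\nu=\lambda_{k-1}$, use instead the bound

$$\langle g_k,h_k-g_k\rangle\le\langle h_k,h_k-g_k\rangle\le\|h_k\|\|\hat J_k\|\|\Delta_k\|.$$

It gives $2\beta_k\|\Delta_k\|\le\|\hat f_k\|+\alpha_k\|h_k\|\|\hat J_k\|$. Since $\mathbb E\|\hat J_k\|^2\le pC_2$,

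$$\mathbb Et_k\le\sqrt p\,\mathbb E\|\Delta_k\|\le\frac{p(C_1+\alpha_kC_2)}{2\beta_k}\le\frac p2b_k^2.$$

Substituting in (12) proves the first assertion, and (i) follows.

For (ii), we may assume $F>0$, since otherwise $S_K=0$. Then $b_k=\Theta(k^{-2/3})$, so $\sum b_k^2$ converges and $\sum b_k$ diverges. This gives the printed inequality for large $K$. It also shows that the right side of (12) is $O(\sqrt K)$. $\square$

## B Proof of Proposition 1

*Proof.* For $0<\eta\le1$, define

$$q(u)=\cos u+\tan(\eta/2)\sin u,\qquad \Phi_w(u,v)=(2w-\sin u)\,q(u)+(w-\sin u)\sin v.$$

Let half of the $p$ objectives on $\mathbb R^2$ equal $\Phi_1$ and the other half equal $\Phi_{-1}$, with no noise. The constants $F,G,L$ can be chosen independently of $\eta$ and $p$. Every convex combination of the objectives is $\Phi_w$ for some $w\in[-1,1]$.

*The line $v=0$ is far from stationary.* Since $q'(u)\sin u-q(u)\cos u=-1$,

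$$\nabla\Phi_w(u,0)=\big(-1+2(w-\sin u)q'(u),\ w-\sin u\big).\tag{13}$$

The inner product of this vector with $(-1,2q'(u))$ is $1$, and $q'(u)^2\le2$. Hence $\|\nabla\Phi_w(u,0)\|^2\ge1/9$ for all $u$ and $w$.

*RobGrad stays on this line.* Let $\lambda(w)$ assign weight $(1\pm w)/p$ to each copy of $\Phi_{\pm1}$. Then $\lambda(w)^Tf=\Phi_w$ and $\|\lambda(w)-\lambda(w')\|^2=(w-w')^2/p$. Take

$$x_1=(\eta,0),\qquad\lambda_0=\lambda(0),\qquad\eta_k=\eta,\qquad\alpha_k=0,\qquad\beta_k=p/\sin\eta.$$

Suppose that $x_k=(u,0)$ and $\lambda_{k-1}=\lambda(\sin(u-\eta))$, as is true for $k=1$. By strict convexity and symmetry, the solution of (2) has the form $\lambda(w)$, where $w\in[-1,1]$ minimizes

$$-2wq(u)+\frac{(w-\sin(u-\eta))^2}{\sin\eta}.$$

The minimizer is $w=\sin(u-\eta)+q(u)\sin\eta=\sin u$. By (13), $g_k=(-1,0)$, so $x_{k+1}=(u+\eta,0)$. This completes the induction, and $S_K\ge1/9$ for every $K$.

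*Comparison with (7).* Fix $\eta$ so that $LG^2\eta\le1/36$, and then fix $K$ so that $2F/(K\eta)\le1/36$. Neither choice depends on $p$. Since $\sigma_2=0$ and $b_k\le\sqrt{2F/p}$, inequality (7) requires

$$\frac1{18}\le\frac{\kappa F}\eta\sqrt{\frac{2F}p}.$$

Thus $\kappa\ge c\sqrt p$ with $c=\eta/(18F\sqrt{2F})$. $\square$
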